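# The Price of Ignoring Staleness in Asynchronous Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous decentralized federated learning (ADFL), workers broadcast their states and average cached, possibly stale, copies from their neighbors. We ask what is lost if staleness is not controlled. We study *staleness-blind* methods: starting from zero caches, all workers apply one deterministic rule to their cache averages and broadcast $k$ model-sized vectors, without a clock or a staleness bound. First, suppose the mixing matrix has zero diagonal and more than $k$ distinct nontrivial eigenvalues. Then every constant-coefficient linear method that is exact on Non-IID data fails under all large delays, even on identical data. Second, we bound the optimal worst-case training time of rules that vanish at the origin, are differentiable there, and have bounded step responses. For smooth strongly convex losses with condition number $\kappa$, spectral gap $\gamma\le1/8$ and accuracy $\varepsilon\le(\gamma/\kappa)^2$, staleness control achieves time $O(T_0)$, where $T_0=\sqrt{\kappa/\gamma}\ln(1/\varepsilon)$. For $k\ge\ln(1/\varepsilon)$, the optimal blind time is $T_0+T_0^2/k$, up to a factor $O(\ln2\kappa)$ on either side. For smaller $k$ and bounded $\kappa$, it is $\Theta(\gamma^{-1}\varepsilon^{-1/k}\ln(1/\varepsilon))$. The upper bounds come from a new algorithm that uses local proximal steps.

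**Keywords:** Federated learning · Asynchronous · Decentralized · Staleness · Lower bounds

## 1 Introduction

Decentralized federated learning trains a model over a network of workers without a parameter server. In its asynchronous form, a worker averages the models in its cache, performs a local update and broadcasts the result. This avoids waiting for stragglers, but the cached models may be stale.

Ma et al. [1] argue that staleness aggravates the effect of Non-IID data, and they schedule workers to keep it bounded. Their convergence bound has a decaying term and an error floor. Being an upper bound for one update rule, it leaves open whether a better rule could make staleness control unnecessary. Such a rule would need three properties:

- **Exactness:** it removes the floor caused by Non-IID data.
- **Speed:** it matches accelerated synchronous training.
- **Small messages:** it broadcasts only a few vectors.

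We show that these properties conflict for methods that ignore staleness, and we quantify the conflict. Time is measured in units of the staleness bound, and $\ell=\ln(1/\varepsilon)$. Our contributions are as follows:

- We prove that exact constant-coefficient linear methods tolerate only bounded delay, whenever the mixing matrix has zero diagonal and more than $k$ distinct nontrivial eigenvalues (Theorem 1).
- For blind rules satisfying a regularity condition (Assumption 3), and for small $\gamma$ and $\varepsilon$, we prove the worst-case time bound $\Omega(T_0+T_0^2/(k\ln2\kappa+\ell))$. For $k\le\ell$ we also prove $\Omega(\gamma^{-1}\ell\varepsilon^{-1/k})$ (Theorem 2). Local computation, private memory and learning-rate schedules are otherwise unrestricted.
- We give a blind algorithm, using exact local proximal steps, that matches these bounds up to powers of $\ln2\kappa$ for $k\ge\ell$. For bounded $\kappa$ it matches them up to constants for every $k$ (Theorem 3).

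## 2 Related Works

### 2.1 Methods That Control Staleness

The optimal number of synchronous communication rounds is of order $T_0$ [4,5]. Synchronizers [3] transfer this rate to asynchronous networks through version numbers and waiting, and bounded-staleness mechanisms [1,2] relax the waiting rule. Optimal asynchronous stochastic methods are studied in [6]. EXTRA [7] and gradient tracking [8] remove the Non-IID floor, but the asynchronous guarantees in [9,10] require parameters chosen from a delay bound.

### 2.2 Methods That Ignore Staleness

Contraction in a maximum norm is the classical route to convergence under arbitrary delays [11,12]. With a server, delay-independent parameters can give exact convergence [13]. In the decentralized broadcast setting, the closest work is that of Wu et al. [14]; see also [15]. The methods of [14] converge to a biased point, and reducing the bias to $\varepsilon$ takes time polynomial in $1/\varepsilon$. Alternatively, one can keep and recompute every round of a synchronous algorithm [17], which needs order $T_0$ vectors per message. Passivity-based methods [16] tolerate unknown constant delays, but they send a different message on each link and fall outside our model. We know of no earlier trade-off between message size and time for blind methods.

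Our proofs borrow several ideas. Approximation theory gives lower bounds for oblivious optimization methods in [18], and Ramsey reductions are standard in distributed computing [19]. Boundary zeros of stable polynomials are studied through Puiseux series in [20]. The fixed point of our algorithm consists of accelerated augmented Lagrangian iterates [21,22].

**Table 1.** Key notations.

| Symbol | Semantics |
|---|---|
| $\alpha_i$, $F_i$ | Data share and loss of worker $i$ |
| $W$, $\gamma$ | Mixing matrix and its spectral gap |
| $k$ | Width: the number of vectors in a message |
| $\kappa$, $\chi$ | $L/\mu$ and $\kappa/\gamma$ |
| $\ell$, $T_0$ | $\ln(1/\varepsilon)$ and $\sqrt\chi\,\ell$ |

## 3 Asynchronous Decentralized Federated Learning

### 3.1 Federated Learning

The workers minimize $F=\sum_i\alpha_iF_i$, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. Let $w^*$ and $w_i^*$ minimize $F$ and $F_i$. For a family $x=(x_i)$, write $\|x\|_\alpha^2=\sum_i\alpha_i\|x_i\|^2$. The common initial model is $0$, and the scale of the problem is
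$$R=\|w^*\|+\|(w_i^*)_i\|_\alpha .$$
A network is a row-stochastic matrix $W$ with $\alpha_iW_{ij}=\alpha_jW_{ji}$. It *has gap $\gamma$* if its second largest eigenvalue is at most $1-\gamma$.

### 3.2 Staleness-Blind Architecture

A schedule activates workers at positive times, finitely often in each bounded interval. At its $n$-th activation, worker $i$ forms
$$\hat m_i(n)=\sum_jW_{ij}\,m_j^i(n),$$
where $m_j^i(n)$ is an earlier message of worker $j$, selected by the schedule. Each worker's initial message is $0$ and is dated time $0$. Worker $i$ then broadcasts a message $m_i(n)$ of $k$ vectors and outputs a model.

A schedule has *staleness at most $\tau$* if every message read at time $t$ is dated at least $t-\tau$, and every worker is activated in every closed interval of length $\tau$.

**Definition 1.** A method is *blind* if the message and output at activation $n$ are deterministic functions of $F_i$ and $\hat m_i(1),\dots,\hat m_i(n)$. These functions are common to all workers. They may depend on $W,\mu,L,\varepsilon$, but not on $\tau$ or the schedule.

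**Definition 2.** A method *reaches accuracy $\varepsilon$ in time $T\ge1$* on a network if the latest outputs satisfy $\|(w_i-w^*)_i\|_\alpha\le\varepsilon R$ at all times $t\ge T\tau$. This must hold for all losses satisfying Assumption 1, all $\tau$, and all schedules with staleness at most $\tau$.

The update rule of [1], with full gradients and no coordinator, is blind with $k=1$.

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1.** Every $F_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** $\gamma\le1/8$ and $\varepsilon\le\chi^{-2}$.

**Assumption 3.** For the scalar loss $\frac H2(w-\theta)^2$ with $H\in\{\mu,L\}$, view the message and output at activation $n$ as a function of $(\theta,\hat m(1),\dots,\hat m(n))$. This function vanishes at the origin and is differentiable there. With $\hat m(0)=0$, write its derivative as
$$g_H(n)\,\theta+\sum_{l=0}^{n-1}G_H(l,n)\big(\hat m(l+1)-\hat m(l)\big).\tag{1}$$
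The coefficients $g_H(n)$ and $G_H(l,n)$ are bounded over $l$ and $n$.

The first part prevents version numbers from being hidden in the vectors. The second says that the linearized worker stays bounded while its cache is frozen.

A blind method has *constant coefficients* if, on these scalar losses, it has a finite-dimensional private state $p$ with
$$p(0)=\theta b,\quad p(n)=Sp(n-1)+U\hat m(n),\quad m(n)=Vp(n),\quad w(n)=c^\top p(n).$$
The coefficients may depend on $H$. EXTRA and gradient tracking have this form when they use a fixed learning rate and a common self-weight. Our negative results use $W_{ii}=0$, so a worker's own state is never stale. A common self-weight can be implemented privately.

### 4.2 Analysis of Exact Convergence

*Delay $d$* denotes the schedule in which all workers act in every round $n\ge1$ and read the messages of round $n-d$, or zero if $n\le d$. Delay $1$ is synchronous training.

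**Theorem 1.** *Let $W$ have zero diagonal and more than $k$ distinct eigenvalues other than $1$. Suppose a constant-coefficient method of width $k$ converges to $w^*$ under delay $1$ for all losses $F_i=\frac\mu2(w-\theta_i)^2$. Then, for all sufficiently large $d$, it fails to converge to $w^*$ under delay $d$ when every $\theta_i=1$.*

*Proof.* If $(\theta_i)$ is an eigenvector with eigenvalue $\lambda$, the outputs have the form $\theta_iw(n)$. Write
$$(1-z)\,c^\top(I-zS-yUV)^{-1}zSb=\frac{A(y,z)}{D(y,z)}$$
in lowest terms. Since $UV$ has rank at most $k$, the polynomial $A$ has degree at most $k$ in $y$. Taking generating functions gives
$$D(\lambda z^d,z)\,(1-z)\sum_{n\ge1}w(n)z^n=A(\lambda z^d,z).\tag{2}$$
If $w(n)$ converges, then (2) holds throughout $|z|<1$, and $(1-z)\sum w(n)z^n\to\lim w(n)$ as $z\uparrow1$.

For $\lambda\ne1$ we have $w^*=0$, so $A(\lambda,1)=0$. There are more than $k$ such $\lambda$. Hence $A(\cdot,1)\equiv0$, and coprimality gives $D(\cdot,1)\not\equiv0$.

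Suppose the method converges to $1$ on identical data for infinitely many $d$. Put $y=e^{-u}$ and $z=e^{-s}$, and let $A_*,D_*$ be the lowest-order homogeneous parts of $A,D$ in $(u,s)$. By (2), $A/D\to1$ along infinitely many rays $u=ds$. Therefore $A_*=D_*$. Since $s$ divides $A$, it divides $D_*$.

Thus the line $s=0$ is tangent to the curve $D=0$ at the origin, but is not a component of it. By Puiseux's theorem, the curve has a branch
$$s=\phi(u)=c_0u^{\rho}(1+o(1)),\qquad c_0\ne0,\quad\rho>1,$$
which is holomorphic for small $u$ with $\operatorname{Re}u>0$. Along a small semicircle in that half-plane, $\arg\phi$ varies by more than $\pi$. So there are arbitrarily small $u_0$ with $\operatorname{Re}u_0>0$ and $\operatorname{Re}\phi(u_0)=0$. As $A$ and $D$ have finitely many common zeros, we may assume $A\ne0$ at $(u_0,\phi(u_0))$.

Choose integers $n_d$ with $2\pi\mathrm in_d/d\to\phi(u_0)$. By Hurwitz's theorem, for all large $d$ the function $\phi(u)-(u+2\pi\mathrm in_d)/d$ has a zero $u_d$, with $u_d\to u_0$. The point $z_d=e^{-\phi(u_d)}$ satisfies $z_d^d=e^{-u_d}$, so $|z_d|<1$. Moreover, $D(z_d^d,z_d)=0\ne A(z_d^d,z_d)$. This contradicts (2) with $\lambda=1$. ∎

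The eigenvalue count is sharp for these losses. With at most $k$ nontrivial eigenvalues, a polynomial in $W$ of degree at most $k$ computes the average. A blind method evaluates it by relaying $\theta,W\theta,\dots,W^{k-1}\theta$ in separate registers.

### 4.3 Analysis of Lower Bounds

We may assume $\gamma$ is rational, since slightly increasing an irrational $\gamma$ changes only constants. Define
$$M(a)=\begin{pmatrix}1-a&a\\ \gamma&1-\gamma\end{pmatrix}.$$

**A Hard Network.** We first build one network on which different data placements realize many mixing patterns.

**Lemma 1.** *Let $\mathcal A\subset[0,1/4]$ and $\mathcal Z\subset[0,1-\gamma]$ be finite sets of rationals. There is a regular graph with uniform weights and data shares, zero diagonal and gap $\gamma$ with the following property. For every $a\in\mathcal A$ and $\zeta\in\mathcal Z\cup\{1\}$, the workers can be given types in $\{1,2\}$ and signs $\xi_i$ such that:*

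- *a fraction $\pi_1=\gamma/(a+\gamma)$ have type 1;*
- *the signs are all $+1$ if $\zeta=1$, and otherwise sum to zero over each type;*
- *if $i$ has type $u$, then $\sum_{j\text{ of type }v}W_{ij}\xi_j=\zeta M_{uv}(a)\,\xi_i$.*

*Proof.* Let $W^0$ be the Kronecker product of the following matrices:

- for each $a\in\mathcal A$, the matrix $(1-a-\gamma)I+(a+\gamma)\mathbf 1\mathbf 1^\top/n_a$, with size $n_a$ chosen so that $n_a\pi_1$ is an integer;
- for each $\zeta\in\mathcal Z$, the symmetric stochastic $2\times2$ matrix with eigenvalues $1,\zeta$;
- the random-walk matrix of a triangle.

Then $W^0$ is symmetric, stochastic and rational, with zero diagonal and gap $\gamma$. Reading types from coordinate $a$ and signs from coordinate $\zeta$ gives the three properties.

To make the weights uniform, take a large multiple $n$ of all denominators. For each pair of indices $x,y$, choose $S_{xy}=-S_{yx}\subset\mathbb Z_n$ of size $nW^0_{xy}$ whose nontrivial character sums have modulus at most $|S_{xy}|/2$. Random sets work by Hoeffding's inequality. Join $(x,g)$ to $(y,g')$ when $g'-g\in S_{xy}$, with weight $1/n$.

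The resulting matrix acts as $W^0$ on the trivial character. On every other character it has absolute row sums at most $1/2$. Hence it has gap $\gamma$, and the types and signs lift to it. ∎

Give type 1 workers the loss $\frac\mu2(w-\xi_i)^2$ and type 2 workers the loss $\frac L2w^2$. Then
$$w^*=\frac1{1+\chi a}\ \text{ if }\zeta=1,\qquad w^*=0\ \text{ if }\zeta<1,\qquad R\le2\sqrt{\pi_1}.$$

**Removing Private Memory.** Suitable schedules make any blind method behave like one with no memory.

**Lemma 2.** *Suppose a blind method satisfying Assumption 3 reaches accuracy $\varepsilon$ in time $T$ on this network. Then there are $k\times k$ matrices $B_1,B_2$, vectors $b,c$ and a scalar $e_0$ with the following property. For every $(a,\zeta)$ in Lemma 1 and all positive integers $d_{uv}$, set $m_u[t]=0$ for $t<0$, and for $t\ge0$ set*
$$\begin{aligned}\hat m_u[t]&=\zeta\sum_vM_{uv}(a)\,m_v[t-d_{uv}],& y[t]&=e_0+c^\top\hat m_1[t],\\ m_1[t]&=b+B_1\hat m_1[t],& m_2[t]&=B_2\hat m_2[t].\end{aligned}\tag{3}$$
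*Then $|y[t]-w^*|\le2\varepsilon$ whenever $t+1\ge T(1+\max d_{uv})$.*

*Proof.* Scale all local minimizers by a factor tending to zero. Both $w^*$ and $R$ scale with it. By the chain rule, the accuracy guarantee passes to the linear rule (1).

Partition the bounded range of $(G_\mu(l,n),G_L(l,n),g_\mu(n))$ into finitely many small cells, and color each pair $1\le l<n$ by its cell. Ramsey's theorem gives an infinite monochromatic set. Discard its first element and list the rest as $n_0<n_1<\cdots$. By compactness, as the cell diameter tends to zero, the selected cells converge to a point along a subsequence. This point defines $B_1,B_2,b,c,e_0$.

Let slot $t\ge0$ be the interval $(t,t+1]$, and put $n_{-1}=0$. In slot $t$, every worker performs activations $n_{t-1}+1,\dots,n_t$. Throughout the slot, a type $u$ worker reads from each type $v$ neighbor the last message of slot $t-d_{uv}$, or zero if that index is negative. This schedule has staleness at most $1+\max d_{uv}$.

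The cache average is constant within a slot and is zero in slot $0$. So (1), evaluated at the end of slot $t$, equals
$$g_H(n_t)\theta+\sum_{s=1}^tG_H(n_{s-1},n_t)\big(\hat m[s]-\hat m[s-1]\big).$$
For fixed $t$, this sum telescopes in the limit of small cells. By Lemma 1, the limiting messages are $\xi_im_u[t]$ and the limiting type 1 outputs are $\xi_iy[t]$. The guarantee gives $\sqrt{\pi_1}\,|y[t]-w^*|\le\varepsilon R\le2\varepsilon\sqrt{\pi_1}$. ∎

**Key Lemmas for Analysis.** We need two inequalities for rational functions. The first is of the classical Bernstein–Walsh type [23]. A rational function has *degree at most $n$* if its numerator and denominator both do.

**Lemma 3.** *Let $A$ be a polynomial of degree at most $n$ with $|A(z)|\le\nu\prod_{l=1}^n|1-\lambda_lz|$ on $[0,\rho]$, where $\rho>0$. Then, for all complex $z$,*
$$|A(z)|\le\nu\prod_{l=1}^n\frac2\rho\big(|z-\rho|+|z||1-\lambda_l\rho|\big).$$

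*Proof.* Let $\tilde A(x)=(1+x)^nA(\rho/(1+x))$, and take any $b_l>|1-\lambda_l\rho|$. For $x\ge0$ we have $|\tilde A(x)|\le\nu\prod(x+b_l)$. The function $\tilde A(y^2)/\prod(y+\mathrm i\sqrt{b_l})^2$ is therefore at most $\nu$ in modulus on the real line. It is bounded and holomorphic in the upper half-plane, so the same bound holds there.

Every complex $x$ has a square root in the closed upper half-plane. Hence $|\tilde A(x)|\le\nu\prod2(|x|+b_l)$. Substitute $x=(\rho-z)/z$ and let $b_l\downarrow|1-\lambda_l\rho|$. ∎

**Lemma 4.** *Let $0<\sigma\le g\le1/8$ and $r=1-\sigma$. Let $h$ be rational of degree at most $n$, with no pole in $|z|\le r$, and let $P$ be a polynomial of degree at most $J$. Suppose $|h|\le\nu$ on $[0,1-g]$ and $|h-P|\le\nu|1-z|/\sigma$ on $|z|=r$. Then*
$$|P(1)|\le\nu\big[(72g/\sigma)^n+4\cdot36^ne^{3\sigma J}\big].$$

*Proof.* Write $h=A/D$ with $D=\prod_{l=1}^n(1-\lambda_lz)$ and $|\lambda_l|<1/r<2$. Put $\Pi=\prod_l(\sigma+|1-\lambda_l|)$. We estimate $DP$ on the circle $\mathcal C=\{|z-1|=\sigma\}$.

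Lemma 3 with $\rho=1-g$ gives, on $\mathcal C$,
$$|A|\le\nu\prod_l4\big(6g+2|1-\lambda_l|\big)\le\nu(24g/\sigma)^n\,\Pi.$$

Let $E=A-DP$ and $E^*(z)=(z/r)^{J+n}\overline{E(r^2/\bar z)}$. On $|z|=r$ we have $|E^*|=|E|\le\nu|D(z)(1-z)|/\sigma$. Since $D(z)(1-z)$ has no zero in $|z|\le r$, the maximum principle extends this bound on the polynomial $E^*$ to the disc.

For $z\in\mathcal C$, the point $z'=r^2/\bar z$ lies in that disc, $|1-z'|\le4\sigma$, and $|z|/r\le e^{3\sigma}$. Consequently,
$$|E(z)|=(|z|/r)^{J+n}|E^*(z')|\le4\nu\,8^ne^{3\sigma(J+n)}\Pi\le4\nu\,12^ne^{3\sigma J}\Pi.$$

By Jensen's formula, the geometric mean of $|D|$ on $\mathcal C$ is $\prod_l\max\{|1-\lambda_l|,\sigma|\lambda_l|\}\ge3^{-n}\Pi$. Also, $|P(1)|$ is at most the geometric mean of $|P|$ on $\mathcal C$. Thus $|P(1)|\le3^n\Pi^{-1}\max_{\mathcal C}(|A|+|E|)$, which proves the claim. ∎

**Lower Bound on Training Time.**

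**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Under Assumptions 1 and 2, for every $k\ge1$ there is a regular graph with uniform weights and gap $\gamma$ on which every blind method of width $k$ satisfying Assumption 3 needs time*
$$T\ge c_1\Big(T_0+\frac{T_0^2}{k\ln2\kappa+\ell}\Big)\tag{4}$$
*to reach accuracy $\varepsilon$. If $k\le\ell$, it also needs*
$$T\ge c_1\gamma^{-1}\ell\,\varepsilon^{-1/k}.\tag{5}$$

*Proof.* Fix $T\ge1$ and put $J=\lceil2T\rceil$. We build a network on which success in time $T$ implies both inequalities with $2c_1$ in place of $c_1$. The theorem follows by taking $T$ to be the largest applicable right-hand side. If that is below $1$, there is nothing to prove.

In Lemma 1, choose $\mathcal A\ni0$ and $\mathcal Z$ to come within $\min\{1/\chi,\,1/(16(J+1)^2)\}$ of every point of their intervals. By Markov's polynomial inequality [23], the maximum modulus of a polynomial of degree at most $J+1$ on either interval is at most twice its maximum on the corresponding set.

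*Step 1: the output series.* Unrolling (3) expresses $y[t]$ as a sum over type sequences $u_0=1,u_1,\dots,u_j$ with total delay $\sum_ld_{u_{l-1}u_l}\le t$. Each term is $\zeta^j\prod_lM_{u_{l-1}u_l}(a)$ times a number independent of $a$, $\zeta$ and the delays.

Group the sequences with $j$ transitions by their numbers $p$ and $q$ of transitions $1\to1$ and $1\to2$. Their total contribution is $\zeta^jh_j(a)$, where
$$h_j(a)=\sum_{p+q\le j}h_{jpq}(1-a)^pa^q.$$
With $\mathbf M=M(a)\otimes I_k$ and $\mathbf B=\operatorname{diag}(B_1,B_2)$,
$$h(a,\zeta):=\sum_{j\ge0}h_j(a)\zeta^j=e_0+\zeta\,(c^\top,0)\,\mathbf M(I-\zeta\mathbf B\mathbf M)^{-1}\binom b0.$$
So $h$ is rational of degree at most $2k$ in each variable, and $h(0,\cdot)$ has degree at most $k$.

Define
$$P(a,\zeta)=\sum_{j\le J}h_j(a)\zeta^j,\qquad Q(a)=(1+\chi a)P(a,1)-1.$$
With all delays equal to $1$, we have $P=y[J]$. Lemma 2, the choice of $\mathcal A,\mathcal Z$ and Assumption 2 give
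$$|P|\le8\varepsilon\ \text{ on }[0,\tfrac14]\times[0,1-\gamma],\qquad|Q|\le2\chi\varepsilon\le e^{-\ell/3}\ \text{ on }[0,\tfrac14].\tag{6}$$
However, $Q(-1/\chi)=-1$. Chebyshev's growth bound [23] yields $1\le e^{-\ell/3}e^{4(J+1)/\sqrt\chi}$, that is,
$$J+1\ge T_0/12.\tag{7}$$

*Step 2: unequal delays isolate coefficients.* Fix $j>J$ and put $\Lambda=(j+1)^2$. Take $\zeta=1$ and
$$d_{21}=d_{22}=\Lambda,\qquad d_{11}=\Lambda+1,\qquad d_{12}=\Lambda+j+1.$$
For $p+q\le j$, a sequence has total delay $t=j\Lambda+p+(j+1)q$ exactly when it has $j$ transitions and counts $p,q$. Since $t\ge2T\Lambda$ and $1+\max d_{uv}\le2\Lambda$, Lemma 2 applies to both $y[t]$ and $y[t-1]$. Subtracting them,
$$|h_{jpq}|(1-a_0)^pa_0^q\le4\varepsilon\qquad(a_0\in\mathcal A).$$

Let $32/\chi\le\sigma\le1/8$, and choose $a_0\in\mathcal A\cap[\sigma/8,\sigma/4]$. Then $(1-\sigma)\frac{1+a_0}{1-a_0}\le1-\sigma/2$. For complex $|a|\le\sigma/8$ and $|\zeta|\le1-\sigma$, the series for $h$ therefore converges uniformly, and
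$$|h-P|\le4\varepsilon\sum_j(j+1)^2(1-\sigma/2)^j\le64\varepsilon/\sigma^3.\tag{8}$$

*Step 3: proof of (4).* Let $g=\max\{\gamma,\sigma\}$, so that $g/\sigma\le\kappa$. By (6) and (8), $|h|\le\chi^3$ on $[0,\sigma/16]\times[0,1-g]$.

For all but finitely many $\zeta\in[0,1-g]$, the function $h(\cdot,\zeta)$ is rational of degree at most $2k$, with no pole in $|a|\le\sigma/8$. Apply Lemma 3 to it with $\rho=\sigma/16$. For $|a|\le\rho$, each denominator factor has modulus in $[1/2,3/2]$. Hence
$$|h(a,\zeta)|\le14^{2k}\chi^3\qquad\text{for }|a|\le\sigma/16.$$
By continuity this holds for all $\zeta\in[0,1-g]$.

For each such complex $a$, apply Lemma 4 to $h(a,\cdot)$ with $n=2k$ and $\nu=14^{2k}\chi^3$. Its hypothesis on $h-P$ follows from (8). Writing $K=k\ln2\kappa+\ell$ and using $\ln\chi\le\ell/2$, we obtain
$$\ln|Q(a)|\le C(K+\sigma J)\qquad\text{for }|a|\le\sigma/16,$$
with $C$ absolute.

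Slit this disc along $[0,\sigma/16]$. The square-root map shows that the harmonic measure of the circle, seen from $-1/\chi$, is
$$\omega=\frac4\pi\arctan\sqrt{16/(\chi\sigma)}\le\frac6{\sqrt{\chi\sigma}}.$$
The two-constants theorem [24] and (6) give
$$0=\ln|Q(-1/\chi)|\le-(1-\omega)\ell/3+\omega C(K+\sigma J).$$
Hence $\ell\sqrt{\chi\sigma}\le C'(K+\sigma J)$ for an absolute $C'\ge3$.

Set $\sigma=(2C'K/\ell)^2/\chi$, which is at least $32/\chi$. If $\sigma\le1/8$, we obtain $J\ge K/\sigma=T_0^2/(4C'^2K)$. Otherwise $T_0^2/K=O(T_0)$. In both cases, (7) completes the proof of (4).

*Step 4: proof of (5).* If $\ell/20<k\le\ell$, then (5) follows from (4), because $\varepsilon^{-1/k}\le e^{20}$ and $1+\ln2\kappa\le2\kappa$. So let $k\le\ell/20$. Fix $a=0$ and take all delays equal to $1$.

Lemma 2 with $\zeta=1$ gives $P(0,1)\ge1/2$ and $|\sum_{J<j\le t}h_j(0)|\le4\varepsilon$ for every $t>J$. Summation by parts yields
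$$|h(0,z)-P(0,z)|\le4\varepsilon\frac{|1-z|}{1-|z|}\qquad(|z|<1).$$
On $[0,1-\gamma]$ we have $|P(0,\cdot)|\le4\varepsilon$, and hence $|h(0,\cdot)|\le8\varepsilon$.

Apply Lemma 4 with $n=k$, $\sigma=\min\{1/8,\ell/(6J)\}$ and $g=\max\{\gamma,\sigma\}$:
$$\tfrac12\le8\varepsilon(72g/\sigma)^k+32\cdot36^k\sqrt\varepsilon.$$
The last term is below $1/4$, since $\ell\ge20k$. Thus $g/\sigma\ge\varepsilon^{-1/k}/2304>1$. This forces $g=\gamma$ and $\sigma=\ell/(6J)$, and (5) follows. ∎

## 5 Cascaded ADFL

### 5.1 Algorithm Design

An augmented Lagrangian method solves a sequence of subproblems, and must know when one is finished before it starts the next. A blind worker cannot know this. Algorithm 1 therefore runs $k$ subproblems at once, each driven by the current estimates from its predecessors. Write $\operatorname{prox}_i=(I+\eta\nabla F_i)^{-1}$.

> **Algorithm 1.** Cascaded ADFL at worker $i$, with $\eta>0$ and $0\le\beta<1$. On each activation:
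>
> 1. Read the cache average $(\hat x^1,\dots,\hat x^k)$. Set $u^1=v^0=0$.
> 2. For $s=1,\dots,k$, compute
> $$x^s=\operatorname{prox}_i(\hat x^s+u^s),\qquad v^s=\hat x^s+u^s-x^s,\qquad u^{s+1}=v^s+\beta(v^s-v^{s-1}).$$
> 3. Broadcast $(x^1,\dots,x^k)$ and output $x^k$.

The algorithm has no private memory and is linear on quadratic losses. It is therefore blind and satisfies Assumption 3. Put
$$q=\frac{\gamma}{\eta L},\qquad\delta=\frac{\eta\mu}{1+\eta\mu}=\frac1{1+q\chi}.$$

### 5.2 Performance Analysis

**Lemma 5.** *Under Assumption 1, Algorithm 1 has a unique fixed point $(\bar x^1,\dots,\bar x^k)$. Under staleness at most $\tau$, at every time $t\ge(n+1)\tau$,*
$$\|x^k-\bar x^k\|_\alpha\le\frac2\delta(12\kappa)^ke^{-\delta n/2}\max_s\|\bar x^s\|_\alpha.$$

*Proof.* The map $\operatorname{prox}_i$ is $(1-\delta)$-Lipschitz. The map $I-\operatorname{prox}_i$ is $\nu$-Lipschitz, with $\nu=\eta L/(1+\eta L)\le\min\{1,\kappa\delta\}$. Give messages the norm $\max_s\Gamma^{-s}\|x^s\|$, where $\Gamma=12\kappa$.

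Consider two inputs at distance $\varrho$ in this norm, and denote differences by $\Delta$. Induction on $s$ gives $\|\Delta u^s\|\le6\nu\Gamma^{s-1}\varrho$ and $\|\Delta v^s\|\le2\nu\Gamma^s\varrho$. Therefore
$$\Gamma^{-s}\|\Delta x^s\|\le(1-\delta)(1+6\nu/\Gamma)\varrho\le(1-\delta/2)\varrho.$$
Every worker thus applies a contraction, so the fixed point exists and is unique.

Let $b_i$ be the norm of worker $i$'s fixed-point message, and define
$$E(n)=\sum_{l\ge n}(1-\delta/2)^lW^lb.$$
We have $E(0)\ge b$ and $(1-\delta/2)WE(n)=E(n+1)\le E(n)$. By induction over activations, every message of worker $i$ dated at least $n\tau$ is within $E_i(n)$ of its fixed-point value. Finally, $\|E(n)\|_\alpha\le(2/\delta)e^{-\delta n/2}\|b\|_\alpha$, and $\|b\|_\alpha\le\sum_s\Gamma^{-s}\|\bar x^s\|_\alpha\le\max_s\|\bar x^s\|_\alpha$. ∎

**Lemma 6.** *Let Assumption 1 hold and let the network have gap $\gamma$. If $\beta=0$, then $\|\bar x^s-w^*\|_\alpha\le\sqrt\kappa\,q^{-s}R$. If $r=\sqrt{q/(1+q)}$ and $\beta=(1-r)/(1+r)$, then*
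$$\|\bar x^s-w^*\|_\alpha\le\frac{2\kappa}{r\sqrt\gamma}\,e^{-rs/2}R.$$

*Proof.* Use the $\alpha$-weighted inner product. Let $\mathcal H_0$ be the subspace of families with weighted mean zero, and let $\mathcal L=I-W$. On $\mathcal H_0$ we have $\gamma I\preceq\mathcal L\preceq2I$. At the fixed point,
$$\bar v_i^s=\eta\nabla F_i(\bar x_i^s),\qquad\bar v^s=\bar u^s-\mathcal L\bar x^s.\tag{9}$$
By induction, $\bar u^s,\bar v^s\in\mathcal H_0$. The family $v^*=(\eta\nabla F_i(w^*))_i$ also lies in $\mathcal H_0$, and $\|v^*\|_\alpha\le\eta LR=\gamma R/q$.

First let $\beta=0$. Put $x=\bar x^s-w^*$, $u=\bar u^s-v^*$ and $v=\bar v^s-v^*$, and let $x_0$ be the projection of $x$ onto $\mathcal H_0$. Since $v+\mathcal Lx=u$ and $\langle v,x\rangle\ge0$, pairing with $x$ gives $\gamma\|x_0\|_\alpha\le\|u\|_\alpha$. Cocoercivity and strong convexity give
$$\max\Big\{\frac{\|v\|_\alpha^2}{\eta L},\ \eta\mu\|x\|_\alpha^2\Big\}\le\langle v,x\rangle\le\|v\|_\alpha\|x_0\|_\alpha.$$
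Hence $\|v\|_\alpha\le\|u\|_\alpha/q$ and $\|x\|_\alpha\le\sqrt\kappa\|u\|_\alpha/\gamma$. As $\bar u^{s+1}=\bar v^s$, the first claim follows by induction.

For the second claim, equip $\mathcal H_0$ with the norm $\|v\|_*^2=\langle v,\mathcal L^{-1}v\rangle$. Let
$$\Phi(v)=\eta\sum_i\alpha_iF_i^*(v_i/\eta),$$
where $F_i^*$ is the convex conjugate. On $\mathcal H_0$, the function $\Phi$ is $q$-strongly convex in this norm and is minimized at $v^*$. By (9), $\bar v^s$ minimizes $\Phi(v)+\frac12\|v-\bar u^s\|_*^2$.

The $\bar v^s$ are therefore the iterates of Nesterov's constant-momentum method on the Moreau envelope of $\Phi$, which is $1$-smooth and $r^2$-strongly convex. That method has objective gap at most $(1-r)^s\|v^*\|_*^2$ after $s$ steps from $0$ [25, Sect. 2.2]. Thus
$$\|\bar v^s-v^*\|_*^2\le2r^{-2}e^{-rs}\|v^*\|_*^2.$$
The claim follows from $\gamma\|v\|_*^2\le\|v\|_\alpha^2\le2\|v\|_*^2$ and $\eta\mu\|\bar x^s-w^*\|_\alpha\le\|\bar v^s-v^*\|_\alpha$. ∎

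**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 with width at most $k$ reaches accuracy $\varepsilon$ on every network with gap $\gamma$ in time*
$$T=\begin{cases}O\big(\ln(2\kappa)\,\chi\,\ell\,(\sqrt\kappa/\varepsilon)^{1/k}\big),&k\le\ell,\\[2pt]O\big(\ln(2\kappa)\,(T_0+T_0^2/k)\big),&k\ge\ell.\end{cases}$$
*Its parameters depend only on $\mu,L,\gamma,k,\varepsilon$.*

*Proof.* If $k<10\ell$, take $\beta=0$ and $q=(2\sqrt\kappa/\varepsilon)^{1/k}$. Otherwise replace $k$ by $\min\{k,\lfloor5T_0\rfloor\}$, which is at least $10\ell$, and use the second choice in Lemma 6 with $r=5\ell/k$. Then $\chi^{-1/2}\le r\le1/2$ and $q=O(\ell^2/k^2)$.

By Lemma 6, $\|\bar x^k-w^*\|_\alpha\le\varepsilon R/2$ in both cases. In the second, this uses $2\chi^{3/2}\varepsilon^{5/2}\le\varepsilon/2$. Moreover, $\max_s\|\bar x^s\|_\alpha\le e^{O(\ell)}R$ and $1/\delta\le e^{O(\ell)}$. Lemma 5 now gives accuracy $\varepsilon$ in time
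$$O\big((1+q\chi)(k\ln2\kappa+\ell)\big).$$
Substituting $q$ proves the theorem. For $\ell\le k<10\ell$, note that $q\le e^2$. ∎

## 6 Performance Comparison

**Benchmark.** Staleness control attains time $O(T_0)$ with two vectors and a version number [3,4]. Each worker broadcasts its last two synchronous messages and their round number $r$. It advances once all cached round numbers are at least $r$. No neighbor can be beyond round $r+1$, so the required vectors are then available, and each round takes time $O(\tau)$.

**Table 2.** Training time for bounded $\kappa$, under Assumptions 1 and 2. The last two rows give the optimal worst-case time among blind methods satisfying Assumption 3.

| Method | Uses staleness information | Width | Time |
|---|---|---|---|
| Synchronized acceleration [3,4] | Yes | $2$ | $O(\gamma^{-1/2}\ell)$ |
| Delay-free gradient methods [14] | No | $1$ | Polynomial in $1/\varepsilon$ |
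| Keeping all rounds [17] | No | $O(\gamma^{-1/2}\ell)$ | $O(\gamma^{-1/2}\ell)$ |
| Theorems 2 and 3 | No | $k\le\ell$ | $\Theta(\gamma^{-1}\ell\,\varepsilon^{-1/k})$ |
| Theorems 2 and 3 | No | $k\ge\ell$ | $\Theta(\gamma^{-1/2}\ell+\gamma^{-1}\ell^2/k)$ |

**Scope.** The lower bounds concern common broadcast rules with zero initial caches. They do not cover link-specific messages, worker-specific roles, an initial synchronized exchange of data-dependent messages, or parameters tuned to a known staleness bound. For growing $\kappa$, a gap of $O(\ln^22\kappa)$ remains when $k\ge\ell$. When $k\ll\ell$, the gap can be polynomial in $\kappa$.

## 7 Conclusion

In the broadcast architecture studied here, a better update rule cannot replace staleness control. Under the conditions of Theorem 1, exactness on Non-IID data forces a finite delay threshold. Under Assumptions 1–3, a blind method of constant width needs time polynomial in $1/\varepsilon$. For widths between $\ell$ and $T_0$, width times optimal training time equals the square of the synchronous time, up to factors logarithmic in $\kappa$, and cascaded ADFL attains this trade-off.
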